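# Learnable encodings can be read from ciphertexts alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A keyed instance encoding, such as NeuraCrypt, should let anyone train on encoded records while hiding the records themselves. Carlini et al. (arXiv 2021) broke NeuraCrypt for an attacker who holds the original images. They left open (1) whether ciphertexts alone suffice, and (2) whether a different encoder could resist such an attacker.

For the first question, we prove that a polynomial-time attack decrypts NeuraCrypt from ciphertexts and independent public images. This holds at any depth, given polynomial width and a generic image distribution. For the second, we prove an impossibility theorem for *every* keyed encoder. Unless learning takes exponentially many examples, an unbounded attacker with no key, labels or known plaintexts predicts a rich family of attributes as accurately as the supervised learner does. This holds for most distributions in a random family arbitrarily close to the one the encoder was designed for.

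## 1 Introduction

A hospital that wants outsiders to train on its data could encode each record under a secret key and publish the results. It would ask for two things:

1. **Utility:** from labeled encodings, a learner can predict the labels of new encodings made with the same key.
2. **Privacy:** the encodings do not reveal the attributes that were left unlabeled.

NeuraCrypt [YEO+21] uses a random neural network as its key. Carlini et al. [CGJ+21] solved its first challenge, which is to match a known set of images to their encodings. The designers raised two objections, printed in that paper. The realistic threat is their second challenge, in which the attacker knows only the data distribution. And an attack on one network is not an impossibility result for neural encoders. This paper addresses both.

### 1.1 NeuraCrypt

We study the scheme as described in [CGJ+21], with the standard variance-preserving initialization. An image consists of $P$ patches $x_1,\dots,x_P$ of $d$ pixels each. Pixels lie in $[0,1]$ and are divided by $\sqrt d$. Patches thus have norm at most 1 and pairwise distance at most 1, and Euclidean distance is root-mean-square pixel error.

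Fix a depth $k\ge2$ and a width $n$. The key consists of matrices $A_1,\dots,A_{k+1}$ with $n$ rows, biases $b_1,\dots,b_{k+1}$, and position vectors $\delta_1,\dots,\delta_P$. All entries are independent standard Gaussians. With $\phi(t)=\sqrt2\max(t,0)$, a patch $h_0$ at position $j$ is mapped to $y$ by

$$h_\ell=\frac{\phi(A_\ell h_{\ell-1}+b_\ell)}{\sqrt n}\ \ (\ell<k),\qquad h_k=\frac{\phi(A_kh_{k-1}+b_k+\delta_j)}{\sqrt n},\qquad y=\frac{A_{k+1}h_k+b_{k+1}}{\sqrt n}.$$

The $P$ outputs of each image are released in a fresh random order.

### 1.2 Privacy Game

**Setup.** The encoding algorithm is public, and records come from a population.

**Alice** samples one key, encodes $N$ independent records with it, and publishes the ciphertexts.

**Bob** receives the ciphertexts and an independent sample of public records from the population. He sees none of Alice's plaintexts or labels, and makes no encoding queries. His goal is to decode ciphertexts made with her key.

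This is the setting of Challenge 2, for which the designers accept recovery of the data as a solution [CGJ+21, §4].

### 1.3 Results

| Encoder | Population | Bob's time | Bob obtains |
|---|---|---|---|
| NeuraCrypt, width nearly linear in $d$ | arbitrary | polynomial | the patches, approximately, up to one rotation |
| NeuraCrypt, polynomial width | generic | polynomial | every image |
| any | independent attributes, perturbed by $\eta$ in statistical distance | unbounded | error $\varepsilon+\alpha$ |
| any | high-entropy attributes, reweighted by factors $1\pm\eta$ | unbounded | error $O(\varepsilon)+\alpha$ |

*Table 1: Summary of Theorems 1–3. Here $\varepsilon$ is the supervised learner's error, and $\alpha,\eta>0$ are arbitrarily small constants. All attacks use polynomially many samples.*

The last two rows place no restriction on the architecture or the key length. Their attacker is unbounded, as in NeuraCrypt's own threat model.

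**Earlier work.** The barriers of [CDG+21] are distinguishing attacks, and they reach keyed encoders through an encoding oracle. The theorem of [CGJ+21] concerns ideal encoders and learning across independent keys. Xiao, Suh and Devadas [XSD24] rule out worst-case cryptographic security for learnable encodings. None of these gives a ciphertext-only decoder. Distribution matching broke linear encoders in experiments but failed against NeuraCrypt [YEO+21], and the design was developed further in [YQE+22, EYD+23]. The lower bounds on reconstruction error in [HLM26] apply even to an attacker who knows the encoder, so they do not measure what a key adds.

Section 2 builds on the arc-cosine kernel [CS09] and its concentration in deep networks [DFS16, BGW21]; see also [ICD26]. Identifiability from an exact output distribution is known for mixture priors [KRRA22].

The closest precursor of Section 3 is the smoothed analysis of unsupervised translation by Goldwasser et al. [GGKP23]. We take from it the idea that a small random perturbation makes a distribution identifying. Their bounds, like Shannon's unicity distance [Sha49], grow with the description length of the translator or key. Ours depend on the learner's sample complexity, and they match its accuracy even when that is barely above chance. For particular block ciphers, conversions to ciphertext-only attacks appear in [BK98].

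## 2 Our Attack

Rotating every patch by the same orthogonal matrix does not change the law of the ciphertexts. Full decryption therefore needs some asymmetry in the population. Write $\mu_j=\mathbb E\,x_j$ and $\Sigma_{jj'}=\mathbb E\,x_jx_{j'}^\top$. Throughout, $C$ denotes a sufficiently large absolute constant.

**Definition 1.** An image distribution is *$\gamma$-rigid* if the numbers $\mathbb E|x_j|^2$ differ pairwise by at least $\gamma$, and every $d\times d$ matrix $W$ satisfies

$$\sum_j|W\mu_j|^2+\sum_{j,j'}\|W\Sigma_{jj'}-\Sigma_{jj'}W\|_F^2\ \ge\ \gamma^2\|W\|_F^2 .$$

**Theorem 1.** Let $\varepsilon,\beta\in(0,1/2)$. There is a polynomial-time attack with the following guarantees, each holding with probability at least $1-\beta$.

1. Fix any $N$ images, and let $n\ge k^Cd\,\varepsilon^{-4}\log(NP/\beta)$. From the ciphertexts alone, the attack groups the patches by position. It recovers them with root-mean-square error at most $\varepsilon$, up to one common orthogonal map.
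2. There is a polynomial $Q=Q(d,P,1/\gamma,1/\varepsilon)$ such that the following holds if the population is $\gamma$-rigid, $N\ge Q\log(1/\beta)$ and $n\ge k^CQ\log(N/\beta)$. Given also $N$ public images, the attack recovers every patch of every encoded image, in its correct position, within distance $\varepsilon$.

For 8-bit pixels, taking $\varepsilon<1/(510\sqrt d)$ in part 2 and rounding gives exact decryption.

A faint random offset makes any population rigid when $P\ge d$. This covers grayscale images at NeuraCrypt's sizes, where $P=d=256$.

**Proposition 1.** Let $P\ge d$ and $\eta,\beta\in(0,1/2)$. Let $x$ follow any image distribution, and draw once an image $v$ with independent uniform pixels. With probability at least $1-\beta$ over $v$, the law of $(1-\eta)x+\eta v$ is $(\beta\eta/P)^C$-rigid.

The attack has four steps:

1. Recover the inner products between plaintext patches (§2.1).
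2. Factor them to obtain the patches up to a rotation (§2.2).
3. Remove the rotation and order the positions (§2.3).
4. Boost an average guarantee to one for every patch (§2.4).

These steps prove Theorem 1. Proposition 1 and the two lemmas below are proved in Appendix A.

### 2.1 Recover inner products

Let $(U,V)$ be centered Gaussian with variances $p,q$ and covariance $c=\sqrt{pq}\cos\theta$. Then $\mathbb E\phi(U)^2=p$, and by [CS09],

$$\Psi(p,q,c):=\mathbb E\,\phi(U)\phi(V)=\frac{\sqrt{pq}}{\pi}\big(\sin\theta+(\pi-\theta)\cos\theta\big).$$

Describe two patches $u,u'$ by $\omega=(|u|^2,|u'|^2,\langle u,u'\rangle,e)$, where the bit $e$ is 1 if they have the same position. Then $\omega$ lies in

$$\Omega=\{(p,q,c,e):\ p,q\in[0,1],\ c^2\le pq,\ p+q-2c\le1,\ e\in\{0,1\}\}.$$

For $\omega\in\Omega$, put $p_\ell=p+\ell$, $q_\ell=q+\ell$, $c_1=c+1$ and $c_{\ell+1}=\Psi(p_\ell,q_\ell,c_\ell)+1$. Define

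$$\Gamma(\omega)=\big(p_k+2,\ q_k+2,\ \Psi(p_k+1,q_k+1,c_k+e)+1\big).$$

This map does not depend on the key.

**Lemma 1.** Let $y,y'$ encode two fixed patches. With probability at least $1-\beta$, the triple $(|y|^2,|y'|^2,\langle y,y'\rangle)$ is within $Ck^{7/2}\sqrt{\log(k/\beta)/n}$ of $\Gamma(\omega)$, provided this bound is at most 1.

Depth pushes patches together, but only at a polynomial rate.

**Lemma 2.** For all $\omega,\omega'\in\Omega$, we have $\|\omega-\omega'\|_\infty\le k^C\|\Gamma(\omega)-\Gamma(\omega')\|_\infty$. For fixed $e$, the map $\Gamma$ is $O(k)$-Lipschitz.

Fix an accuracy $\zeta<1$. For each pair of encoded patches, Bob searches a grid in $\Omega$ of mesh $\zeta/k^{O(1)}$ for the point whose image under $\Gamma$ is closest to the observed triple. Suppose $n\ge k^{O(1)}\zeta^{-2}\log(NP/\beta)$. By the lemmas and a union bound, he obtains every inner product within $\zeta$ and every bit $e$ exactly. The bits group the patches by position.

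### 2.2 Recover the patches up to rotation

Let $u_1,\dots,u_L$ be all $L=NP$ patches. Let $X$ have them as rows, and put $K=XX^\top$. Bob holds a symmetric matrix $\hat K$ with $\|\hat K-K\|_F\le L\zeta$. By eigendecomposition, he finds the closest positive semidefinite matrix $\tilde K=\tilde X\tilde X^\top$ of rank at most $d$.

The difference $\tilde K-K$ has Frobenius norm at most $2L\zeta$ and rank at most $2d$. Its nuclear norm therefore satisfies $\|\tilde K-K\|_*\le3\sqrt d\,L\zeta$. The Powers–Størmer inequality [PS70] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for positive semidefinite $A,B$. Hence

$$\min_{R\in O(d)}\|\tilde X-XR^\top\|_F^2=\operatorname{tr}\tilde K+\operatorname{tr}K-2\|K^{1/2}\tilde K^{1/2}\|_*\le\|\tilde K^{1/2}-K^{1/2}\|_F^2\le3\sqrt d\,L\zeta .$$

So for some orthogonal $R$, the rows $\tilde u_i$ of $\tilde X$ satisfy

$$\frac1L\sum_i|\tilde u_i-Ru_i|^2\le\varepsilon_0^2,\qquad\text{where }\varepsilon_0^2=3\sqrt d\,\zeta .$$

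Taking $\varepsilon_0=\varepsilon$ proves part 1. For the remaining steps, project each $\tilde u_i$ onto the unit ball, which cannot increase its error.

### 2.3 Remove the rotation

Bob computes the empirical means, cross moments and mean squared norms of his $P$ groups. Within a group, the root-mean-square error is at most $\sqrt P\varepsilon_0$. By concentration for averages of bounded vectors, all these statistics are within

$$\xi=2\sqrt P\,\varepsilon_0+O\big(\sqrt{\log(P/\beta)/N}\big)$$

of those of the rotated population, in Euclidean or Frobenius norm. The statistics $\hat\mu_j,\hat\Sigma_{jj'}$ of the public images are likewise within $\xi$ of the unrotated ones.

If $\xi<\gamma/2$, sorting by mean squared norm assigns each group its true position. Call the resulting statistics $\tilde\mu_j,\tilde\Sigma_{jj'}$. Over matrices $Z$ of operator norm at most 1, Bob minimizes the convex function

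$$\Phi(Z)=\Big(\sum_j|Z\tilde\mu_j-\hat\mu_j|^2+\sum_{j,j'}\|Z\tilde\Sigma_{jj'}-\hat\Sigma_{jj'}Z\|_F^2\Big)^{1/2}.$$

Let $\Phi_0$ be the same function with exact statistics. Then $|\Phi-\Phi_0|\le3P\xi$ and $\Phi_0(R^\top)=0$, so the minimizer has $\Phi_0(Z)\le6P\xi$. Also, $\Phi_0(Z)^2$ is the left side of Definition 1 at $W=ZR-I$. Thus $\|ZR-I\|_F\le6P\xi/\gamma$. The vectors $\hat u_i=Z\tilde u_i$ approximate the $u_i$ with root-mean-square error at most $\varepsilon_1=\varepsilon_0+6P\xi/\gamma$.

### 2.4 Boost to a complete break

Take any encoded patch, with plaintext $u$. From §2.1, Bob has estimates $g_i$ of $\langle u,u_i\rangle$ within $\zeta$. He outputs the vector $w$ in the unit ball that minimizes $\sum_i(\langle w,\hat u_i\rangle-g_i)^2$. The feasible choice $u$ has root-mean-square residual at most $\varepsilon_1+\zeta$. By the triangle inequality,

$$\Big(\frac1L\sum_i\langle w-u,u_i\rangle^2\Big)^{1/2}\le2(\varepsilon_1+\zeta).$$

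It remains to check that the patches span every direction. Fix a unit vector $v$ and put $t_j=\mathbb E\langle v,x_j\rangle^2$. By Cauchy–Schwarz, $\langle v,\mu_j\rangle^2\le t_j$, $|\Sigma_{jj'}^\top v|^2\le t_j$ and $|\Sigma_{jj'}v|^2\le t_{j'}$. Definition 1 at $W=vv^\top$ then gives $\gamma^2\le5P\sum_jt_j$.

If $\xi\le\gamma^2/(10P^2)$, it follows that $\frac1L\sum_iu_iu_i^\top\succeq\frac{\gamma^2}{10P^2}I$. Therefore $|w-u|\le7P(\varepsilon_1+\zeta)/\gamma$. Choosing $\zeta$ inverse polynomially small and $Q$ large enough proves part 2. ∎

This last step also decrypts images that Alice encodes later.

**Remark 1.** The designers attributed the earlier break to ReLU. Let $\phi$ instead be nondecreasing and 1-Lipschitz, with $\phi(0)=0$ and slope bounded away from zero on some interval $(0,t_0)$. This includes tanh, ELU and leaky ReLU. Theorem 1 still holds, with $k^C$ replaced by a constant depending on $k$ and $\phi$ (Appendix A).

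## 3 Theoretical Insights

We now drop all assumptions on the encoder's structure.

**Notation.** Let $\mathcal D$ be a distribution on records, and let $a(x)=(c_1(x),\dots,c_T(x))\in\{0,1\}^T$ list $T$ attributes. These may be diagnoses, halfspaces, or the bits of $x$ itself. A *keyed encoder* is a randomized map $E_\kappa$, applied independently to each record, together with a distribution on keys $\kappa$. It may depend arbitrarily on $\mathcal D$ and on the attributes.

A *decoder* $f$ maps ciphertexts to $\{0,1\}^T$. Its *error* is the expected fraction of coordinates in which $f(E_\kappa(x))$ and $a(x)$ differ, for a fresh $x\gets\mathcal D$.

**Definition 2.** A keyed encoder is *$(m,\varepsilon)$-learnable* if some algorithm $A$, given $m$ pairs $(E_\kappa(x),a(x))$ with independent $x\gets\mathcal D$, outputs a decoder of expected error at most $\varepsilon$ under the same key.

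If each attribute can be learned from $m$ labeled encodings with error $\varepsilon$, running the learner once per attribute gives such an $A$. Any known-plaintext attack is also of this form, when $a(x)=x$.

Bob's population will be a small random perturbation $\mathcal D^\sigma$ of $\mathcal D$, where $\sigma$ is independent of the encoder and its key. This models a designer who knows the population well but not perfectly. Bob knows $\mathcal D$ and can run $A$, but he is not told $\sigma$. Fix $\alpha,\eta\in(0,1/2]$ and $m\ge1$, and put

$$B=T\big(m+\ln(1/\alpha)\big).$$

**Independent attributes.** A *group* $s=(I,v)$ is a set $I$ of $t$ attributes together with a pattern $v\in\{0,1\}^I$. Let $\mathcal D_s$ be $\mathcal D$ conditioned on $a(x)_I=v$. The first perturbation over-represents some random groups.

**Theorem 2.** Let $M=\lceil CB/\alpha^2\rceil$ and $t=\lceil C\alpha^{-2}\ln(M/(\alpha\eta))\rceil$. Suppose that $t\le T$ and that any $t$ attributes are independent and unbiased under $\mathcal D$. Draw $M$ independent uniform groups $\sigma=(s_1,\dots,s_M)$, and put

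$$\mathcal D^\sigma=(1-\eta)\mathcal D+\frac\eta M\sum_j\mathcal D_{s_j}.$$

For every $(m,\varepsilon)$-learnable keyed encoder, there is an attacker that uses $\operatorname{poly}(m,T,1/\alpha,1/\eta)$ ciphertexts and public records from $\mathcal D^\sigma$. For all but an $\alpha$ fraction of $\sigma$, its decoder has expected error at most $\varepsilon+\alpha$.

Independent attributes are the standard example of a rich class in [CDG+21]. For constant $\alpha$ and $\eta$, the condition $t\le T$ holds unless $m=2^{\Omega(T)}$. For polynomial $m$, each group fixes only $O(\log T)$ attributes, yet Bob's guarantee is an average over all $T$. Measuring his error under $\mathcal D^\sigma$ changes it by at most $\eta$.

**Correlated attributes.** The second perturbation changes the probability of every record by only a factor $1\pm O(\eta)$. Split the attributes into $J$ blocks $I_1,\dots,I_J$ of size $t$. Give each group $(I_j,v)$ an independent uniform sign $\sigma(I_j,v)$. Let $\mathcal D^\sigma$ have density, relative to $\mathcal D$, proportional to

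$$1+\frac\eta J\sum_j\sigma\big(I_j,a(x)_{I_j}\big).$$

**Theorem 3.** Suppose every pattern on every block has probability at most $p$ under $\mathcal D$. Let $r\in(0,1]$, and let $V$ be the number of $t$-bit strings of weight less than $rt$. Assume

$$CJV^2pB\le\alpha^3\eta^2.$$

For every $(m,\varepsilon)$-learnable keyed encoder, there is an attacker that uses $\operatorname{poly}(m,T,2^t,1/\alpha,1/\eta)$ ciphertexts and public records from $\mathcal D^\sigma$. For all but an $\alpha$ fraction of $\sigma$, its decoder has expected error at most $\varepsilon/r+\alpha$. When $J=1$ and $r=1/T$, it recovers the whole vector $a(x)$ with probability at least that of $A$, minus $\alpha$.

For example, suppose $p\le2^{-ht}$ for a constant $h>0$. Choose a constant $r<1/2$ whose binary entropy is below $h/2$. Then $V^2p=2^{-\Omega(t)}$, so blocks of size $O(\log(mT/(\alpha\eta)))$ suffice.

**How the attack works.** Bob runs $A$ on a few ciphertexts under every possible labeling. This gives a list of $2^{O(B)}$ decoders, whatever the length of the key, and one of them is as good as the learner's. The same enumeration is used for agnostic learning in [HKLM22].

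The difficulty is to recognize a good decoder without labels. Bob checks whether its outputs over-represent the same groups as the population does. A bad decoder could pass by sending many ciphertexts to a few lucky groups, so he caps the credit available from each group. The capped score estimates the *supervised* performance of every decoder in the list at once. The proofs are in Appendix B.

**Limits of the attack.** Theorem 3 needs a perturbation, a bound on $m$, and unbounded time. None of the three can be dropped.

**Proposition 2.** Let $\mathcal D$ be uniform on $\{0,1\}^T$, let $a(x)=x$, and let $\mathcal D^\sigma$ be as in Theorem 3.

1. Some $(1,0)$-learnable encoder forces error $1/2$ on every attacker when the population is $\mathcal D$ itself.
2. Let $J=1$. For some encoder, $m=\lceil2^T\ln(1/\varepsilon)\rceil$ pairs let $A$ recover $x$ with probability $1-\varepsilon$. On every $\mathcal D^\sigma$, no attacker recovers a fresh uniform $x$ with probability above $2^{1-T}$.
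3. Assume that learning parity with noise (LPN) is hard in dimension $\ell$ at noise rate $1/4$. Let $T=\operatorname{poly}(\ell)$ and $t=O(\log\ell)$. Some efficient encoder is $(2\ell,2^{-\ell})$-learnable in polynomial time. On $\mathcal D^\sigma$, no polynomial-time attacker predicts any bit $x_i$, $i\ge2$, of a fresh uniform record with non-negligible advantage. This holds even if Alice labels her ciphertexts with $x_1$.

For constant $\alpha$ and $\eta$, Theorem 3 with $J=V=1$ applies up to $m=\Theta(2^T/T)$. Part 2 shows that this threshold is optimal within a factor $O(T)$.

## 4 Conclusion

**A wide random network hides only a rotation.** NeuraCrypt's designers added depth because distribution matching breaks linear encoders. Theorem 1 removes the depth, the position vectors and the shuffling, and what remains is a linear encoder.

**Cheap learning rules out statistical secrecy.** Once the population is slightly uncertain, a key protects a rich set of attributes only if learning them takes exponentially many examples. A scheme that avoids this conclusion must rely on computational hardness or leave our model, for instance by adapting to the whole dataset.

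**What we have not shown.** Theorem 1 is asymptotic, and its constants do not certify an attack at the published width of 2048. Like the description in [CGJ+21], our model omits the batch normalization used in the implementation. We have not run the attack on the challenge data. Theorems 2 and 3 cover every learnable per-record encoder, at any width, but their attack takes exponential time.

## A Omitted Proofs for Section 2

Differentiating $\Psi$ gives

$$\partial_c\Psi=1-\frac\theta\pi,\qquad\partial_p\Psi=\sqrt{\frac qp}\,\frac{\sin\theta}{2\pi},\tag{1}$$

and symmetrically for $q$. For $p,q>0$, these formulas extend continuously to the boundary $c^2=pq$ of the convex cone of covariance triples.

**Proof of Lemma 1.** Condition on the two inputs $h,h'$ to a layer. Its $n$ pairs of pre-activations are independent Gaussians with covariance triple $(|h|^2+1,|h'|^2+1,\langle h,h'\rangle+1)$. In layer $k$, the triple $(1,1,e)$ is added.

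Suppose both variances lie in $[1,k+3]$. Each Gram entry of the layer's outputs is then an average of $n$ independent variables of sub-exponential norm $O(k)$. By Bernstein's inequality, it is within $\nu=O(k\sqrt{\log(k/\beta)/n})$ of its conditional mean, except with probability $\beta/(3k+3)$.

By induction, the diagonal errors after $\ell$ layers are at most $\ell\nu\le1$, which keeps the variances in the assumed range. By (1), each layer increases the off-diagonal error by at most $\sqrt{k+3}\,k\nu+\nu$. The total is $O(k^{5/2}\nu)$. ∎

**Proof of Lemma 2.** The two variances always have ratio at most 2, so $\partial_p\Psi$ and $\partial_q\Psi$ are at most $1/2$. With (1), this gives the Lipschitz bound.

*Angles decay quickly.* For a covariance triple, put

$$s=p+q-2c=(\sqrt p-\sqrt q)^2+2\sqrt{pq}\,(1-\cos\theta).$$

Since $1-\cos\theta\ge2\theta^2/\pi^2$,

$$\theta\le\frac\pi2\sqrt{s/\min(p,q)}.\tag{2}$$

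Let $s_\ell,\theta_\ell$ belong to $(p_\ell,q_\ell,c_\ell)$. The formula for $\Psi$ gives

$$s_\ell-s_{\ell+1}=\frac2\pi\sqrt{p_\ell q_\ell}\,(\sin\theta_\ell-\theta_\ell\cos\theta_\ell)\ge0.$$

Hence $s_\ell\le s_1\le1$ and $\theta_\ell\le\pi/2$. On this range, $\sin\theta-\theta\cos\theta=\int_0^\theta t\sin t\,dt\ge2\theta^3/(3\pi)$.

Suppose $s_\ell\ge900/\ell$. As $(\sqrt{p_\ell}-\sqrt{q_\ell})^2\le1/(4\ell)$, we have $\sqrt{p_\ell q_\ell}\,\theta_\ell^2\ge s_\ell/2$. As $\sqrt{p_\ell q_\ell}\le2\ell$, this gives $\theta_\ell\ge15/\ell$. Therefore

$$s_\ell-s_{\ell+1}\ge\frac4{3\pi^2}\cdot\frac{s_\ell}2\cdot\frac{15}\ell\ge\frac{s_\ell}\ell,$$

and so $(\ell+1)s_{\ell+1}\le\ell s_\ell$. If instead $s_\ell<900/\ell$, then $(\ell+1)s_{\ell+1}\le1800$. By induction, $s_\ell\le1800/\ell$ for all $\ell$.

Now consider the segment between the layer-$\ell$ triples of $\omega$ and $\omega'$. Since $s$ is linear, (2) bounds the angle along it by $\bar\theta_\ell=\min(\pi/2,67/\ell)$.

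*Undo the last activation.* Let $\Delta=\|\Gamma(\omega)-\Gamma(\omega')\|_\infty$. The claim is trivial if $\Delta\ge1/10$, so assume $\Delta<1/10$. Corresponding variances differ by at most $\Delta$ in every layer.

After the position vectors are added, $s\le3$ and both variances are at least $k+1\ge3$. By (1) and (2), $\partial_c\Psi\ge1/2$ along the segment between the two triples. Thus $c_k+e$ and $c_k'+e'$ differ by at most $4\Delta$. It follows that $s_k+2(1-e)$ and $s_k'+2(1-e')$ differ by at most $10\Delta<1$. Since $s_k,s_k'\in[0,1]$, we get $e=e'$ and $|c_k-c_k'|\le4\Delta$.

*Undo the other layers.* For $\ell<k$, integrating (1) along the segment gives

$$|c_\ell-c'_\ell|\le\frac{|c_{\ell+1}-c'_{\ell+1}|+\Delta}{1-\bar\theta_\ell/\pi}.$$

Finally, $\prod_{\ell<k}(1-\bar\theta_\ell/\pi)^{-1}\le\exp\big(\frac2\pi\sum_{\ell<k}\bar\theta_\ell\big)=k^{O(1)}$. Hence $|c-c'|\le k^{O(1)}\Delta$. ∎

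**Proof of Remark 1.** Define $\Gamma$ with the diagonal update $p\mapsto\mathbb E\phi(U)^2+1$, whose derivative is $\mathbb E[U\phi(U)\phi'(U)]/p$. Gaussian integration by parts gives $\partial_c\Psi=\mathbb E\,\phi'(U)\phi'(V)$. For variances in $[1,k+3]$, the diagonal update and $\Psi$ are Lipschitz. So the induction of Lemma 1 applies, losing a factor depending on $k$ in each layer.

Since $\phi$ is 1-Lipschitz, $s_\ell$ does not increase. Hence $c=(p+q-s)/2\ge0$ along every segment in the proof of Lemma 2. The probability that $U$ and $V$ both lie in $(0,t_0)$ is then bounded below. So are the two derivatives above, by a positive constant depending on $k$ and $\phi$. We can therefore invert the diagonal updates and then undo the layers as in Lemma 2. The rest of the attack does not use $\phi$. ∎

**Proof of Proposition 1.** The new mean $\mu_j$ is a fixed vector plus $\eta v_j$. Every unit vector $w$ has a coordinate of magnitude at least $1/\sqrt d$, so $\langle w,\eta v_j\rangle$ has density at most $d/\eta$.

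Put $\tau=\beta\eta/(4d^2)$. With probability at least $1-\beta/2$, each of $\mu_1,\dots,\mu_d$ is at distance at least $\tau$ from the span of the others. The matrix with these columns then has an inverse of Frobenius norm at most $\sqrt d/\tau$. Hence $\sum_j|W\mu_j|^2\ge(\tau^2/d)\|W\|_F^2$ for all $W$.

Next fix $j\ne j'$, and condition on all of $v$ except one pixel of $v_j$. The mean squared norm at position $j$ is a quadratic in that pixel with leading coefficient $\eta^2/d$. It falls within $\gamma$ of the value at $j'$ with probability at most $2\sqrt{2\gamma d}/\eta$. A union bound over pairs, with $\gamma=(\beta\eta/P)^C$, finishes the proof. ∎

## B Omitted Proofs for Section 3

### B.1 Turn a score into an attack

A *channel* is a randomized map $F$ from records to $\{0,1\}^T$. A decoder $f$ and a key $\kappa$ define the channel $f\circ E_\kappa$. A *gain* is a functional $G(F)=\mathbb E_{x\gets\mathcal D}\,g(F(x),a(x))$ with $|g|\le1$. A *score* has the form

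$$S_\sigma(F)=\sum_{b=1}^{M'}\tau_b\min\big\{\lambda,\ \mathbb E_{x\gets\mathcal D^\sigma}\,g_b(F(x))\big\}.$$

Here the signs $\tau_b$, the cap $\lambda$ and the functions $g_b:\{0,1\}^T\to[0,2]$ are determined by $\sigma$. Unlike a gain, a score can be estimated without plaintexts.

**Lemma 3.** Let $\sigma$ be uniform on a finite set $\mathcal S$, with $\mathcal D/3\le\mathcal D^\sigma\le2^{T+1}\mathcal D$ as measures. Suppose every fixed channel $F$ satisfies

$$\Pr_\sigma\big[\,|S_\sigma(F)-\eta G(F)|>\eta\alpha\,\big]\le e^{-CB}.$$

Then there is an attacker that uses $\operatorname{poly}(M',B,\ln|\mathcal S|,1/\alpha,1/\eta)$ ciphertexts and public records. For all but a $3\alpha$ fraction of $\sigma$, its expected gain is at least that of $A$ minus $8\alpha$.

*Proof.* **Build the list.** Put $m_0=\lceil6m+24\ln(1/\alpha)\rceil$ and sample one random tape for $A$. Run $A$ on every length-$m$ subsequence of the first $m_0$ ciphertexts, under every assignment of attribute vectors. The resulting list $\mathcal F$ has size at most $2^{m_0+mT}$.

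For each $\sigma$, the population $\mathcal D^\sigma$ is a mixture that gives weight $1/3$ to $\mathcal D$. By a Chernoff bound, at least $m$ of the $m_0$ records come from this component, except with probability $\alpha$. On that event, the first $m$ such records are independent samples from $\mathcal D$, independent of the key. One run of $A$ uses exactly these with their true attributes. So for every $\sigma$, the expected best gain in $\mathcal F$ is at least that of $A$ minus $2\alpha$.

**Select a decoder, given $\sigma$.** If the first $m_0$ records came from $\mathcal D$, the key and the list would be independent of $\sigma$. Some score would then be off by more than $\eta\alpha$ with probability at most $2^{m_0+mT}e^{-CB}$. The true experiment has density at most $2^{(T+1)m_0}$ relative to this one. The true probability is therefore at most $\alpha^2$ for large $C$.

Use further ciphertexts to estimate each expectation in each score within $\eta\alpha/M'$. By Hoeffding's inequality and a union bound, polynomially many suffice, except with probability $\alpha^2$. Output the decoder with the largest estimated score. Say that Bob *fails* if its gain is more than $4\alpha$ below the best gain in $\mathcal F$. He fails with probability at most $2\alpha^2$.

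**Replace $\sigma$ by public records.** Let $X_{\le N}$ be all the records Alice encodes, and let $Z_{\le N'}$ be the public records. Bob samples $\sigma'$ from the posterior of $\sigma$ given $Z_{\le N'}$, and uses it in place of $\sigma$.

The records are independent and identically distributed given $\sigma$. So the mutual informations $I(\sigma;Z_{i+1}\mid Z_{\le i})$ are nonincreasing in $i$, and they sum to at most $\ln|\mathcal S|$. Therefore

$$I(\sigma;X_{\le N}\mid Z_{\le N'})\le N\ln|\mathcal S|/N'.$$

Take $N'\ge N\ln|\mathcal S|/\alpha^4$. By Pinsker's inequality, $(\sigma',X_{\le N})$ and $(\sigma,X_{\le N})$ are within statistical distance $\alpha^2$. Failure depends only on this pair, the key and independent coins, so it now has probability at most $3\alpha^2$.

By Markov's inequality, the failure probability given $\sigma$ is at most $\alpha$ for all but a $3\alpha$ fraction of $\sigma$. For those $\sigma$, the expected loss relative to $A$ is at most $2\alpha+4\alpha+2\alpha$. ∎

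Below, $\rho(z,s)$ is the fraction of coordinates in $I$ on which $z\in\{0,1\}^T$ disagrees with the group $s=(I,v)$. It suffices to prove each theorem with $O(\alpha)$ in place of $\alpha$.

### B.2 Proof of Theorem 2

We have $\mathcal D/2\le\mathcal D^\sigma\le2^t\mathcal D$, as Lemma 3 requires. Put $\lambda=\eta/M$ and

$$g^+(z,s)=\big(\tfrac12-\alpha-\rho(z,s)\big)_+,\qquad g^-(z,s)=\big(\rho(z,s)-\tfrac12-\alpha\big)_+ .$$

The score is $S^+-S^-$, where

$$S^\pm=\sum_j\min\big\{\lambda,\ \mathbb E_{x\gets\mathcal D^\sigma}\,g^\pm(F(x),s_j)\big\}.$$

Fix a channel $F$, and let $g$ be either $g^+$ or $g^-$. For every $z$, Hoeffding's inequality gives $\mathbb E_s\,g(z,s)\le p$, where $p=e^{-2\alpha^2t}$. Our choice of $t$ ensures $Mp\le\eta\alpha$.

Write $h(s,s')=\mathbb E_{x\gets\mathcal D_s}\,g(F(x),s')$. The $j$th expectation in the score equals $\lambda h(s_j,s_j)+U_j+U_j'$, where

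$$U_j=(1-\eta)\,\mathbb E_{x\gets\mathcal D}\,g(F(x),s_j)+\lambda\sum_{l<j}h(s_l,s_j),\qquad U_j'=\lambda\sum_{l>j}h(s_l,s_j).$$

Since $0\le h\le1$, the capped term is at least $\lambda h(s_j,s_j)$. It exceeds this by at most $\min(\lambda,U_j)+\min(\lambda,U_j')$.

The variable $\min(\lambda,U_j)$ lies in $[0,\lambda]$ and is determined by $s_1,\dots,s_j$. Its mean given $s_1,\dots,s_{j-1}$ is at most $p$. By the Azuma–Hoeffding inequality,

$$\sum_j\min(\lambda,U_j)\le Mp+\eta\alpha\le2\eta\alpha,$$

except with probability $e^{-2\alpha^2M}$. Revealing the groups in reverse order gives the same bound for the $U_j'$. Also, $\lambda\sum_jh(s_j,s_j)$ is within $\eta\alpha$ of $\eta\,\mathbb E_sh(s,s)$, except with probability $2e^{-2\alpha^2M}$. So each of $S^\pm$ is within $5\eta\alpha$ of the corresponding value $\eta\,\mathbb E_sh(s,s)$.

Now $g^+-g^-$ is everywhere within $\alpha$ of $\frac12-\rho$. Drawing a uniform $s$ and then $x\gets\mathcal D_s$ is the same as drawing $x\gets\mathcal D$ and a uniform set $I$, and setting $v=a(x)_I$. Thus the mean of $\rho(F(x),s)$ is exactly the error $\operatorname{err}(F)$. Altogether,

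$$\Big|S^+-S^--\eta\big(\tfrac12-\operatorname{err}(F)\big)\Big|\le11\eta\alpha,$$

except with probability $8e^{-2\alpha^2M}$. By our choice of $M$, Lemma 3 applies with $G=\frac12-\operatorname{err}$ and $\ln|\mathcal S|\le2MT$. ∎

### B.3 Proof of Theorem 3

We have $\mathcal D/3\le\mathcal D^\sigma\le3\mathcal D$. Let $s,b$ range over the $J2^t$ groups $(I_j,v)$, and put $w_s=\Pr_{\mathcal D}[a(x)_{I_j}=v]/J\le p/J$. Then

$$Z_\sigma\mathcal D^\sigma=\sum_sw_s(1+\eta\sigma_s)\mathcal D_s,$$

where $Z_\sigma\le2$ is the normalizing constant. Groups of weight zero contribute nothing to this sum.

Put $g(z,b)=(1-\rho(z,b)/r)_+$, so that $\sum_bg(z,b)\le JV$ for every $z$. Fix a channel $F$, and write $h(s,b)=\mathbb E_{x\gets\mathcal D_s}\,g(F(x),b)$. With $\lambda=2Vp/\alpha$, define

$$u_b=\sum_sw_s(1+\eta\sigma_s)h(s,b),\qquad S_\sigma=\sum_b\sigma_b\min(\lambda,u_b),\qquad G=\sum_bw_bh(b,b).$$

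Then $S_\sigma$ is a score, with $g_b=Z_\sigma\,g(\cdot,b)$. Let $\bar u_b=\sum_sw_sh(s,b)$. We have $u_b\le2\bar u_b$ and $\sum_b\bar u_b\le JV$.

*Mean.* Changing $\sigma_b$ from $-1$ to $1$ raises $u_b$ by $2\eta w_bh(b,b)$. So the $b$th term of $S_\sigma$ has mean between $0$ and $\eta w_bh(b,b)$. The upper value is attained if $\bar u_b\le\lambda/2$, since the cap is then inactive. At most $2JV/\lambda$ groups violate this condition, and their total weight is at most $\alpha$. Hence $\eta(G-\alpha)\le\mathbb ES_\sigma\le\eta G$.

*Concentration.* Flipping $\sigma_s$ changes the sign of one term and moves the vector $(u_b)$ by at most $2\eta w_sJV$ in $\ell_1$ norm. So it changes $S_\sigma$ by at most $\Delta_s=2\min(\lambda,2\bar u_s)+w_sJV$. We have

$$\sum_s\Delta_s^2\le16\lambda JV+2JV^2p\le34JV^2p/\alpha .$$

McDiarmid's inequality gives

$$\Pr\big[\,|S_\sigma-\eta G|>2\eta\alpha\,\big]\le2\exp\Big(-\frac{\eta^2\alpha^3}{17JV^2p}\Big).$$

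By the hypothesis of the theorem, Lemma 3 applies.

Finally, $1-G$ is the mean of $\min(1,\rho/r)$, where $\rho$ is the fraction of mistakes on a random block of a random record. Thus $\operatorname{err}(F)\le1-G(F)\le\operatorname{err}(F)/r$, which gives the error bound. When $J=1$ and $r=1/T$, the gain is $\Pr[F(x)=a(x)]$. ∎

### B.4 Proof of Proposition 2

*Part 1.* Let $E_\kappa(x)=x\oplus\kappa$ with $\kappa$ uniform. One pair reveals $\kappa$. Under $\mathcal D$, the ciphertexts are jointly independent of $\kappa$, so each plaintext is uniform given all of them.

*Part 2.* Let the key be a uniform permutation $\pi$ of $\{0,1\}^T$. A table of the $m$ known pairs contains a fresh record with probability at least $1-\varepsilon$.

Give Bob $\sigma$ and the images under $\pi$ of the two sets $\sigma^{-1}(1)$ and $\sigma^{-1}(-1)$. The law of the ciphertexts depends on $\pi$ only through these images. Given his view, $\pi$ is therefore a uniform bijection on each set. Any decoder is correct, in expectation, on at most one element of each.

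*Part 3.* We use LPN encryption [GRS08], with the record serving as the noise. The key is a uniform matrix $K\in\mathbb F_2^{T\times\ell}$, and $E_K(x)=(z,Kz+x)$ for a fresh uniform $z$. Gaussian elimination recovers $K$ from $2\ell$ pairs, except with probability $2^{-\ell}$.

Fix $i\ge2$ and order the bits with $x_1$ first and $x_i$ second. Under $\mathcal D^\sigma$, the probabilities of any two strings have ratio at most 3. So each bit, given the earlier ones, equals 1 with a probability in $[1/4,3/4]$. This probability is efficiently computable from $\sigma$. We can produce a bit with that bias by adding a suitable independent bit to noise of rate $1/4$.

Now replace the coordinates of $Kz+x$ in Alice's ciphertexts by uniform bits, one coordinate at a time, from the last down to the third. At each step, a reduction samples the earlier rows of $K$ and the earlier bits of $x$. It fills the current coordinate from its LPN samples, adjusting the noise as above. It knows row $K_i$, so it can test Bob's decoder: a fresh uniform record has a uniform ciphertext $(z,y)$, and $x_i=y_i+\langle K_i,z\rangle$. Bob's advantage therefore changes only negligibly.

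His remaining view can be simulated from LPN samples with secret $K_i$. Predicting $x_i$ now amounts to predicting $\langle K_i,z\rangle$ on a fresh $z$. A non-negligible advantage would distinguish one more LPN sample from uniform. ∎
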